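# Sharp Relaxation Levels for Minimum Revenue Toll Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The relaxed toll sets of [BHL06] make it possible to price a network from an approximate system solution. This paper determines how far the toll set must be relaxed if tolls of low revenue are not to be lost. Demands are fixed and tolls are nonnegative. Suppose that a valid toll vector raises revenue $R$ and charges no traveller more than $h\ge2$ times, and that the approximate solution has error $\delta$ relative to $R$. On every network, a relaxation of $(1+o(1))R\ln h/\ln(1/\delta)$ then admits tolls with revenue at most $(1+o(1))R$. With any smaller constant, the revenue can grow by an arbitrary factor. On networks with BPR costs, bounded arc data and bounded trip lengths, a logarithmic relaxation also suffices to compete with all tolls whose equilibria are nearly system optimal. Under the Unique Games Conjecture, it is NP-hard to do so with an error of smaller order.

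**Key words:** Congestion Pricing, Relaxed Toll Sets, Minimum Toll Revenue, Hardness of Approximation

## 1 Introduction

Many toll vectors induce the same system optimal flow. The framework of Hearn and Ramana [HeR98] selects among them by a secondary objective, such as the revenue collected from travellers (see also Dial [Dia99]). When the system solution is known only approximately, the set from which this selection is made can be empty. Bai, Hearn and Lawphongpanich [BHL06] therefore relax its complementarity condition by an amount $\epsilon$. Under standard assumptions, they show that the relaxed set is nonempty when $\epsilon$ is the optimality gap and that each of its members is close to a valid toll vector. They then minimize revenue over it.

These results leave open whether the relaxed set still contains anything as cheap as the best valid tolls. A routine perturbation argument shows that it does if $\epsilon$ exceeds the flow error multiplied by the largest tolled arc cost. However, general bounds on tolls are exponential in the size of the network [FJM04], and exponentially large arc weights can be needed to preserve a system of shortest paths [BBW24, Bit27]. Other work bounds the delay under inexact tolls [YXH10] or at approximate equilibria [ChJ26], or shows that the sum of delay and revenue is hard to minimize [CDR06]. We know of no earlier bound, independent of network size, on the relaxation needed to preserve low revenue.

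This paper answers three questions. The first is what relaxation is sufficient. The answer decreases only as the reciprocal of the logarithm of the inverse error. The second is whether so much is ever needed. It is, with the same leading constant, even when the optimality gap is exponentially smaller. The third is whether another efficient method could do better when it must compete with every toll vector whose equilibrium is nearly optimal. On the bounded networks defined below, and assuming the Unique Games Conjecture and P $\ne$ NP, no such method improves the order of the error.

A logarithmic loss of the same form is known for almost satisfiable Horn formulas, through the algorithm of Zwick [Zwi98] and the lower bound of Guruswami and Zhou [GuZ12]. Our search over geometric scales parallels Zwick's rounding. Here, however, the variables are unbounded, and the loss comes from a few travellers who pay very large tolls.

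Section 2 fixes the notation. Sections 3, 4 and 5 treat the three questions in order, and Section 6 concludes.

## 2 Relaxed Toll Sets and Toll Revenue

Consider a directed network with a fixed demand for each origin-destination (OD) pair. A route is a simple path joining an OD pair. Let $V$ be the set of arc flow vectors generated by route flows $f=(f_P)$ that meet the demands. The vector of travel costs is $s(v)\ge0$ and the total delay is $C(v)=s(v)^Tv$. A system solution $\bar v$ minimizes $C$ over $V$, and $C^*=C(\bar v)$. Absolute values, minima and positive parts of vectors are taken componentwise, and $\alpha\wedge M$ has components $\min\{\alpha_a,M\}$.

For arc costs $c\ge0$, let $c(P)$ be the cost of route $P$. Its excess $e_P(c)$ is the amount by which $c(P)$ exceeds the cost of a cheapest route for the same OD pair. For any route flows that generate $v$,

$$\Gamma(v,c):=\max_{u\in V}c^T(v-u)=\sum_P f_P\,e_P(c).$$

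The relaxed toll set of [BHL06] is defined by linear inequalities in tolls and node potentials. Eliminating the potentials by linear programming duality gives

$$\mathcal T^+(v,\epsilon)=\{\beta\ge0:\ \Gamma(v,s(v)+\beta)\le\epsilon\}.$$

We place no a priori bound on $\beta$. The aggregate minimum revenue problem is the linear program

$$\mathrm{AMR}(v,\epsilon)=\min\{v^T\beta:\ \beta\in\mathcal T^+(v,\epsilon)\}.$$

We call the members of $\mathcal T^+(\bar v,0)$ valid. Their minimum revenue is $R^*=\mathrm{AMR}(\bar v,0)$.

A BPR cost has the form $s_a(v)=\tau_a+\sigma_av_a^4$ with $\tau_a,\sigma_a>0$. For such costs, the system solution and all tolled equilibria are unique. The marginal social cost is $m_a(v)=\tau_a+5\sigma_av_a^4$, and the optimality gap at $\tilde v$ is $\epsilon_{\rm mscp}=\Gamma(\tilde v,m(\tilde v))\ge C(\tilde v)-C^*$.

A network with BPR costs is *$\Lambda$-bounded* if

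- $1\le\tau_a\le\Lambda$ for every arc;
- $1/\Lambda\le\sigma_a\bar v_a^4\le\Lambda$ whenever $\bar v_a>0$;
- every OD pair has some route with at most $\Lambda$ arcs.

These conditions do not limit the number of nodes, arcs or OD pairs.

Finally, a pair $(v,\beta)$ with $v\in V$ is *$\eta$-accurate* if $C(v)\le(1+\eta)C^*$ and $\beta\in\mathcal T^+(v,\eta C^*)$. Its revenue is $v^T\beta$. In particular, a nonnegative toll vector and its exact equilibrium form such a pair whenever the delay is at most $(1+\eta)C^*$.

## 3 A Sufficient Relaxation

The first lemma carries a toll vector from one flow to another.

**Lemma 1.** *Let $v,\tilde v\in V$ and $c=t+\alpha$, where $t,\alpha\ge0$. Put*
$$E=\|c\|_\infty\|\tilde v-v\|_1+\tilde v^T|s(\tilde v)-t|.$$
*Then $\mathrm{AMR}(\tilde v,\Gamma(v,c)+E)\le v^T\alpha+E$.*

*Proof.* Let $\beta'=(c-s(\tilde v))^+$ and $c'=s(\tilde v)+\beta'$. Then $c\le c'\le c+|s(\tilde v)-t|$, so
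$$\Gamma(\tilde v,c')\le c^T\tilde v+\tilde v^T|s(\tilde v)-t|-\min_{u\in V}c^Tu\le\Gamma(v,c)+E.$$
The revenue bound follows from $\beta'\le\alpha+|s(\tilde v)-t|$. ■

When the tolls are small, Lemma 1 gives a relaxation that is linear in the error. This is the case for a single origin, where the construction in [Dia99] yields minimum revenue tolls no larger than the longest travel time along used arcs. In general, the tolls must first be capped. A cap disturbs a traveller significantly only if it is comparable to what that traveller pays, so one of many widely spaced caps must be nearly harmless.

**Lemma 2.** *Let $t,\alpha\ge0$, $S>0$ and $h\ge1$. Let $f\ge0$ be flows on routes that each satisfy $t(P)\le S$ and contain at most $h$ arcs with $\alpha_a>0$. For any $\ell>1$ and $\bar M>\ell S$, there is an $M\in[\ell S,\bar M]$ such that*
$$\sum_Pf_P\,e_P(t+\alpha\wedge M)\le\sum_Pf_P\,e_P(t+\alpha)+\frac{\ln\big(h\ell/(\ell-1)\big)}{\ln\big(\bar M/(\ell S)\big)}\sum_Pf_P\,\alpha(P).$$

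*Proof.* Put $\kappa=1-1/\ell$. Fix $M\ge\ell S$ and one of the routes $P$, and write $p=\alpha(P)$. Let $Q$ be a cheapest route for the same OD pair under $t+\alpha\wedge M$.

If the cap changes no arc of $Q$, the excess of $P$ has not increased. Otherwise $Q$ costs at least $M$, while $P$ costs at most $M/\ell+\min\{p,hM\}$. In both cases,
$$e_P(t+\alpha\wedge M)\le e_P(t+\alpha)+\big(\min\{p,hM\}-\kappa M\big)^+.$$
The last term vanishes if $p=0$. For $p>0$,
$$\int_0^\infty\big(\min\{p,hM\}-\kappa M\big)^+\frac{dM}{M}=\int_0^{p/h}(h-\kappa)\,dM+\int_{p/h}^{p/\kappa}\Big(\frac pM-\kappa\Big)dM=p\ln\frac h\kappa .$$
Multiply by $f_P$, sum over the routes, and average over $[\ell S,\bar M]$ with respect to $dM/M$. ■

The next theorem needs no assumption on $s$ other than nonnegativity.

**Theorem 1.** *Let $v\in V$, $\beta\in\mathcal T^+(v,\epsilon_0)$ and $R=v^T\beta>0$. Suppose that $v$ is generated by routes containing at most $h$ tolled arcs each. Let $S>0$ bound the cost, under $s(v)$, of these routes and of every arc. Let $\tilde v\in V$ satisfy*
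$$S\|\tilde v-v\|_1+\tilde v^T|s(\tilde v)-s(v)|\le\delta R,\tag{1}$$
*where $\ell=\ln(1/\delta)\ge5$. Then $\mathrm{AMR}(\tilde v,\epsilon)\le(1+\ell^{-2})R$ for*
$$\epsilon=\epsilon_0+R\left(\frac{\ln h+1/(\ell-1)}{\ell-3\ln\ell}+\frac2{\ell^2}\right).$$

*Proof.* Apply Lemma 2 with $t=s(v)$, $\alpha=\beta$ and $\bar M=S/(\delta\ell^2)$. Here $\ln(\bar M/(\ell S))=\ell-3\ln\ell>0$ and $\ln(\ell/(\ell-1))\le1/(\ell-1)$. Hence some $M\le\bar M$ satisfies
$$\Gamma(v,s(v)+\beta\wedge M)\le\epsilon-2R/\ell^2.$$

Now apply Lemma 1 with $t=s(v)$ and $\alpha=\beta\wedge M$. By (1), $E\le(1+\bar M/S)\delta R\le2R/\ell^2$. Thus the vector $\beta'$ in that proof lies in $\mathcal T^+(\tilde v,\epsilon)$. Because $\bar M\ge S$, its revenue is at most
$$R+\bar M\|\tilde v-v\|_1+\tilde v^T|s(\tilde v)-s(v)|\le R+(\bar M/S)\delta R=(1+\ell^{-2})R.\quad■$$

For valid tolls and $h\ge2$, the relaxation in Theorem 1 is $(1+o(1))R\ln h/\ln(1/\delta)$ as $\delta\to0$, uniformly over all networks. On bounded networks, the error can instead be measured by total delay, and therefore by the optimality gap.

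**Theorem 2.** *For each $\Lambda$ there is a constant $K$ with the following property. Let $0<\delta\le1/2$, and suppose that a $\Lambda$-bounded network has a $\delta$-accurate pair with revenue at most $rC^*$. Then every $\tilde v\in V$ with $C(\tilde v)\le(1+\delta)C^*$ satisfies*
$$\mathrm{AMR}(\tilde v,\epsilon)\le(r+K\delta^{1/4})C^*\quad\text{for}\quad\epsilon=K\Big(\frac r{\ln(1/\delta)}+\delta^{1/4}\Big)C^*.$$

*Proof.* All implied constants depend only on $\Lambda$. Write $m=m(\bar v)$, so that $1\le m_a\le6\Lambda$. Let $u\in V$ satisfy $C(u)\le(1+\delta)C^*$, and put $z_a=\max\{u_a,\bar v_a\}$. In the identity
$$C(u)-C^*=m^T(u-\bar v)+\sum_a\sigma_a(u_a-\bar v_a)^2\big(u_a^3+2u_a^2\bar v_a+3u_a\bar v_a^2+4\bar v_a^3\big),$$
both terms on the right are nonnegative, so each is at most $\delta C^*$. Since $\sum_a\sigma_az_a^5\le C(u)+C^*\le3C^*$, the Cauchy-Schwarz inequality gives
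$$\sum_a\sigma_az_a^4|u_a-\bar v_a|\le\sqrt{3\delta}\,C^*.$$

On arcs with $\bar v_a>0$ we have $\sigma_az_a^4\ge1/\Lambda$, so these arcs contribute $O(\sqrt\delta\,C^*)$ to $\|u-\bar v\|_1$. The other arcs contribute at most $m^T(u-\bar v)+6\Lambda\sum_{a:\bar v_a>0}|u_a-\bar v_a|$. Also, $z_a|s_a(u)-s_a(\bar v)|\le4\sigma_az_a^4|u_a-\bar v_a|$. Therefore
$$\|u-\bar v\|_1+z^T|s(u)-s(\bar v)|=O(\sqrt\delta\,C^*).\tag{2}$$

Let $(v,\beta)$ be the given pair, and let $f$ generate $v$. Set $t=\min\{s(v),s(\bar v)\}$ and $\alpha=\beta+s(v)-t$. Then $t_a\le2\Lambda$ and $\Gamma(v,t+\alpha)\le\delta C^*$. By (2), $v^T\alpha\le(r+O(\sqrt\delta))C^*$.

Call a route long if it has $|P|>h:=12\Lambda^2$ arcs. Each OD pair has a route of marginal cost at most $6\Lambda^2$, so $e_P(m)\ge|P|/2$ for long routes. It follows that
$$\sum_{P\text{ long}}f_P|P|\le2m^T(v-\bar v)\le2\delta C^*.$$
Apply Lemma 2 to the other routes, with $S=2\Lambda h$, $\ell=2$ and $\bar M=2S\delta^{-1/4}$. After capping, a long route has excess at most $(2\Lambda+\bar M)|P|$. Hence
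$$\Gamma(v,t+\alpha\wedge M)\le\frac{4\ln(2h)}{\ln(1/\delta)}\,v^T\alpha+O(\delta^{3/4}C^*).$$

Finally, apply Lemma 1 to $t$ and $\alpha\wedge M$. Using (2) for both $v$ and $\tilde v$, the first term of $E$ is $O(\delta^{1/4}C^*)$. The second is at most
$$\tilde v^T|s(\tilde v)-s(\bar v)|+\bar v^T|s(\bar v)-s(v)|+2\Lambda\|\tilde v-\bar v\|_1=O(\sqrt\delta\,C^*).\quad■$$

## 4 Networks That Need the Full Relaxation

The constant in Theorem 1 cannot be lowered, even if a much larger revenue is tolerated. The construction multiplies a toll from one level to the next, as [BBW24] does with arc weights. Its demands shrink at the reciprocal rate, so that almost all levels raise nearly the same revenue.

**Theorem 3.** *Fix an integer $h\ge2$ and numbers $\theta\in(0,1)$ and $D\ge1$. For all large $L$, there are an acyclic $4h$-bounded network with $(2h+2)(L+1)$ nodes and a flow $\tilde v\in V$ with the following properties. Implied constants depend only on $h$, $\theta$ and $D$.*

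1. *Some valid toll vector of minimum revenue charges each traveller at most $h$ times, and $R^*=\Theta(C^*)$.*
2. *Equality holds in (1) with $v=\bar v$, $R=R^*$, $S=8h+4$ and some $\delta=\Theta(h^{-L})$. Also, $\epsilon_{\rm mscp}/C^*=\Theta(h^{-L})$.*
3. *$\mathrm{AMR}(\tilde v,\epsilon)\ge DR^*$ for $\epsilon=\theta R^*\ln h/\ln(1/\delta)$.*

*Proof.* Let $W=\lceil2D/(1-\theta)\rceil L$. For $j=1,\dots,L+1$, take disjoint paths
$$P_j:\quad o_j\to p_{j1}\to q_{j1}\to p_{j2}\to\cdots\to p_{jh}\to q_{jh}\to d_j .$$
Call the $h$ arcs $(p_{ji},q_{ji})$ the *gates* of $P_j$.

For $j\le L$, OD pair $j$ travels from $o_j$ to $d_j$ and has demand $h^{-j}$. Give it $2h$ *ramps*, namely $(o_j,p_{j+1,i})$ and $(q_{j+1,i},d_j)$ for $i=1,\dots,h$. These create $h$ *detours*, each consisting of two ramps and one gate of $P_{j+1}$. The ends of each of these ramps form a local OD pair with demand $Wh^{-j-1}$. OD pair $L+1$ has unit demand and can use either $P_{L+1}$ or a bypass arc $(o_{L+1},d_{L+1})$.

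Let $\bar v$ send pair $j\le L$ along $P_j$, each local pair along its ramp, and pair $L+1$ along the bypass. Table 1 gives the costs.

**Table 1.** Arc Data for Theorem 3

| Arc | $\bar v_a$ | $s_a(v)$ | $s_a(\bar v)$ | $m_a(\bar v)$ |
|---|---|---|---|---|
| On $P_j$, $j\le L$ | $h^{-j}$ | $3+(v_a/\bar v_a)^4$ | $4$ | $8$ |
| Ramp of pair $j$ | $Wh^{-j-1}$ | $1+(4h-2)(v_a/\bar v_a)^4$ | $4h-1$ | $20h-9$ |
| On $P_{L+1}$ | $0$ | $4+v_a^4$ | $4$ | $4$ |
| Bypass | $1$ | $3+v_a^4$ | $4$ | $8$ |

Any route of pair $j\le L$ other than $P_j$ and the detours uses two ramps and a longer stretch of $P_{j+1}$. Any other route of a local pair uses a ramp and further arcs. Such routes are never cheapest when all ramps cost the same.

The marginal cost of $P_j$, $j\le L$, is $16h+8$, and that of a detour is at least $40h-14$. The bypass is cheaper than $P_{L+1}$. Thus $\bar v$ is the system solution, and $C^*=\Theta(W)$.

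*Part 1.* The travel cost of $P_j$ is $8h+4$, and that of a detour is $8h+2$. Charge $b_j$ on each gate of $P_j$ and nothing elsewhere, with $b_1=0$ and $b_{j+1}=hb_j+2$. This toll vector is valid.

To see that it has minimum revenue, consider any valid toll vector. Let $B_j$ be its total on the gates of $P_j$, and let $H_j$ be its total on the ramps of pair $j$. Comparing $P_j$ with the average detour gives $B_j+2\le(B_{j+1}+H_j)/h$. With $H=\sum_{j=1}^Lh^{-j-1}H_j$, these inequalities telescope to
$$h^{-J}B_J\ge2\sum_{j=1}^{J-1}h^{-j}-H .$$
The revenue is at least $\sum_{J=1}^Lh^{-J}B_J+WH$, and $W\ge L$. The tolls $b_j$ have $H=0$ and attain equality throughout. Hence
$$R^*=\frac2{h-1}\sum_{J=1}^L\big(1-h^{1-J}\big)=\frac{2L}{h-1}-O(1).\tag{3}$$

*Part 2.* Obtain $\tilde v$ by moving $\psi=Wh^{-L-1}$ units from the bypass to $P_{L+1}$. The left side of (1) is then $\Theta(\psi)$. Under $m(\tilde v)$, only the moved flow has positive excess, and this excess tends to $8h-4$. Thus $\epsilon_{\rm mscp}=\Theta(\psi)$. Part 2 follows because $W$, $R^*$ and $C^*$ are all $\Theta(L)$.

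*Part 3.* Obtain $u$ from $\tilde v$ by spreading each pair $j\le L$ evenly over its detours. On a gate of $P_2,\dots,P_L$, the flow that arrives equals the flow that leaves. The ramps and the gates of $P_{L+1}$ gain a fraction $1/W$ of their flow, and no other arc gains any. So $u\le(1+1/W)\tilde v$. Every $\beta\in\mathcal T^+(\tilde v,\epsilon)$ therefore satisfies
$$\epsilon\ge(s(\tilde v)+\beta)^T(\tilde v-u)\ge2\sum_{j=1}^Lh^{-j}-h^{-L}\psi^4-\frac{\tilde v^T\beta}W .\tag{4}$$
By (3) and Part 2, $\epsilon\to2\theta/(h-1)$. Then (4) gives $\tilde v^T\beta/R^*\ge(W/L)(1-\theta-o(1))\ge D$ for large $L$. ■

For example, take $h=2$, $L=50$ and $W=500$. The network has 306 nodes, $R^*$ is approximately 96, and $\epsilon_{\rm mscp}<3\times10^{-12}$. Even with $\epsilon=1$, inequality (4) shows that every relaxed toll vector has revenue above 499.

By Theorem 7 of [BHL06], a disaggregate relaxed toll set lies inside the aggregate set with the same total flow-weighted relaxation. Theorem 3 therefore applies to those sets as well.

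## 5 Limits on Other Efficient Methods

Suppose that a bounded network has a $\delta$-accurate pair with revenue $rC^*$. By Theorem 2, one approximate system solution and one linear program produce a pair with nearly that revenue and with accuracy $O(r/\ln(1/\delta)+\delta^{1/4})$. One might hope to do better by choosing the flow and the tolls together. This section shows that doing so is hard.

A unique game consists of a probability distribution on the edges $(u,w)$ of a bipartite graph and a permutation $\pi_{uw}$ of $\{1,\dots,N\}$ for each edge. Its value is the largest probability that $\lambda(u)=\pi_{uw}(\lambda(w))$, over all labellings $\lambda$ of the vertices. The Unique Games Conjecture [Kho02] asserts that, for each $\zeta>0$, there is an $N$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For a finite probability space $\Omega$, let $g=\sum_Ig_I$ be the orthogonal (Efron-Stein) decomposition of a function on $\Omega^N$, where $I$ ranges over sets of coordinates. Define
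$$\mathrm{Inf}_i^{\le d}(g)=\sum_{I\ni i,\ |I|\le d}\|g_I\|_2^2 .$$
If $g$ takes values in $[0,1]$, each of these influences is at most 1 and their sum is at most $d$.

**Lemma 3.** *For each finite probability space $\Omega$, each $\rho\in(0,1)$ and each $\xi>0$, there are $d$ and $\gamma>0$, independent of $N$, with the following property. If $g:\Omega^N\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}_i^{\le d}(g)\le\gamma$ for all $i$, then*
$$\sum_I\rho^{|I|}\|g_I\|_2^2\le\mu^{2/(1+\rho)}+\xi .$$

*Proof.* See Mossel et al. [MOO10, Theorem 4.4]. Their bound is the noise stability of a Gaussian half-space of measure $\mu$, which is at most $\mu^{2/(1+\rho)}$ by hypercontractivity. ■

The next lemma follows the reduction scheme of [KKMO07] and uses level sets in the manner of [GHM11]. Its new feature is that the mean of $F$ is only logarithmic in the inverse of the failure probability. This comes from a St. Petersburg distribution. Related behavior of sums of variables without a mean is studied in [PRW19].

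**Lemma 4.** *Assume the Unique Games Conjecture and fix an integer $L\ge22$. Given a finite set $X$ and a rational distribution on triples $(x,y,z)\in X^3$ whose three marginals equal the same positive distribution $\nu$, it is NP-hard to distinguish the following cases.*

*(i) Some $F:X\to[0,\infty)$ has mean $L/2$ under $\nu$ and satisfies $F(y)+F(z)=2F(x)+1$ with probability at least $1-2^{1-L}$.*

*(ii) Every $F:X\to\mathbb R$ satisfies $F(x)\ge\max\{F(y),F(z)\}$ with probability at least $2^{-20}$.*

*Proof.* Let $\Omega=\{0,\dots,L\}$, where $j<L$ has probability $2^{-j-1}$ and $L$ has probability $2^{-L}$. Write $j^+=\min\{j+1,L\}$. Draw $j$ from $\Omega$, and let $(j',j'')$ be $(j^+,0)$ or $(0,j^+)$ with equal probability. Then $j$, $j'$ and $j''$ have the same distribution.

The operator $Qg(j)=(g(j^+)+g(0))/2$ therefore preserves constants and means. If $g$ has mean zero, then
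$$\|Qg\|_2^2=\tfrac14\mathrm{Var}\,g(j^+)\le\tfrac14\mathbb E\,g(j^+)^2\le\tfrac12\|g\|_2^2 .$$
Taking tensor products, with $\rho=1/\sqrt2$, every $g$ on $\Omega^N$ satisfies
$$\langle g,Q^{\otimes N}g\rangle\le\sum_I\rho^{|I|}\|g_I\|_2^2.\tag{5}$$

Given a unique game without isolated vertices, let $X$ consist of the pairs $(w,\mathbf j)$, where $w$ is a right vertex and $\mathbf j\in\Omega^N$. Draw a left vertex $u$ and three independent neighbors $w,w',w''$ according to the edge distribution. Draw strings $\mathbf j,\mathbf j',\mathbf j''$ whose coordinates are independent copies of $(j,j',j'')$. The triple is
$$x=(w,\mathbf j\circ\pi_{uw}),\qquad y=(w',\mathbf j'\circ\pi_{uw'}),\qquad z=(w'',\mathbf j''\circ\pi_{uw''}).$$
Its marginals agree, and the construction has polynomial size for fixed $L$ and $N$.

Suppose that a labelling $\lambda$ has value at least $1-\zeta$. The function $F(w,\mathbf j)=2^{\mathbf j_{\lambda(w)}}-1$ has mean $L/2$. The equation in (i) holds whenever all three edges are satisfied and $\mathbf j_{\lambda(u)}<L$. Thus (i) holds if $3\zeta\le2^{-L}$.

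Conversely, suppose that some $F$ violates (ii), and put $\mu=2^{-18}$. Call $\phi:\mathbb R\to[0,1]$ a *step* if it is 0 to the left of some point and 1 to the right of it. Its value at that point is arbitrary. For each $u$, we can choose a step $\phi_u$ so that
$$g_u(\mathbf j)=\mathbb E_{w|u}\,\phi_u\big(F(w,\mathbf j\circ\pi_{uw})\big)$$
has mean $\mu$.

Let $\eta_u$ be the probability, given $u$, that $F(x)\ge\max\{F(y),F(z)\}$. Outside this event, $\phi_u(F(x))>0$ implies $\phi_u(F(y))+\phi_u(F(z))\ge1$. Taking expectations gives
$$\mu\le2\langle g_u,Q^{\otimes N}g_u\rangle+\eta_u .$$
Take $d$ and $\gamma$ from Lemma 3 with $\xi=\mu/8$, and note that $\mu^{2/(1+\rho)}\le\mu^{7/6}=\mu/8$. By (5), if all influences of $g_u$ are at most $\gamma$, then $\eta_u\ge\mu/2$. But $\mathbb E\,\eta_u<\mu/4$. So, with probability at least $1/2$, the vertex $u$ has a coordinate $\lambda(u)$ with $\mathrm{Inf}^{\le d}_{\lambda(u)}(g_u)>\gamma$.

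For each $w$, list the coordinates that have influence at least $\gamma/2$ on $\phi(F(w,\cdot))$ for some step $\phi$. We claim that the list is short. These functions are totally ordered pointwise, so two of them whose means differ by at most $\gamma/8$ are within $\sqrt{\gamma/8}$ in $L^2$. Divide them into at most $\lceil8/\gamma\rceil$ classes by their means, and select one function from each class. The square root of an influence is a seminorm bounded by the $L^2$ norm. Hence each listed coordinate has influence at least $\gamma/8$ on a selected function. The list thus has at most $n_0=\lceil8/\gamma\rceil\,8d/\gamma$ entries.

Influences are convex. For each $u$ labelled above, the coordinate $\pi_{uw}^{-1}(\lambda(u))$ is therefore on the list of $w$ with probability at least $\gamma/2$. Labelling each $w$ at random from its list shows that the game has value at least $\gamma/(4n_0)$. This bound depends only on $L$, so choosing a smaller $\zeta$ completes the proof. ■

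**Theorem 4.** *Assume the Unique Games Conjecture. There is an absolute constant $c_0>0$ such that, for each $r\in(0,c_0)$ and each sufficiently small $\delta>0$, it is NP-hard to distinguish the following cases on acyclic 4-bounded networks with at most two routes per OD pair.*

*(a) Some $\beta\ge0$ has an exact equilibrium $v$ with $C(v)\le(1+\delta)C^*$ and $v^T\beta\le rC^*$.*

*(b) Every $\big(c_0r/\ln(1/\delta)\big)$-accurate pair has revenue at least $c_0C^*$.*

*Proof.* Take an instance of Lemma 4 with $L=\lceil\log_2(1/\delta)\rceil+L_0$, where $L_0\ge22$ is an absolute constant fixed below. Put $W=\lceil L/r\rceil\ge5$.

The network has two hubs, $Z_0$ and $Z_1$. For each $x\in X$ and $i\in\{0,1\}$, it has *hub arcs* $(p_{xi},Z_i)$ and $(Z_i,q_{xi})$. Each triple $(x,y,z)$ of positive probability gives four OD pairs $k$, one for each choice of $i$ and of the order $(y',z')=(y,z)$ or $(z,y)$. The demand $\omega_k$ is the probability of the triple. Pair $k$ has its own origin and destination, and four further arcs that create the routes

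$$\begin{aligned}\text{main route:}&\quad o_k\to p_{xi}\to Z_i\to q_{xi}\to d_k,\\ \text{detour:}&\quad o_k\to p_{y',1-i}\to Z_{1-i}\to q_{z',1-i}\to d_k.\end{aligned}$$

The two routes use different hubs, so pair $k$ has no others. Call the first and last arcs of the detour *ramps*. The ends of each ramp form a local OD pair with demand $W\omega_k$ and a single route. Let $\bar v$ be the flow that uses no detour. Table 2 gives the costs.

**Table 2.** Arc Data for Theorem 4

| Arc | $\bar v_a$ | $s_a(v)$ | $s_a(\bar v)$ | $m_a(\bar v)$ |
|---|---|---|---|---|
| Hub arc of $x$ | $2\nu(x)$ | $1+(v_a/\bar v_a)^4$ | 2 | 6 |
| End arc of main route $k$ | $\omega_k$ | $3+(v_a/\bar v_a)^4$ | 4 | 8 |
| Ramp of pair $k$ | $W\omega_k$ | $1+2(v_a/\bar v_a)^4$ | 3 | 11 |

A main route has travel cost 12 and marginal cost 28. For a detour these numbers are 10 and 34. Hence $\bar v$ is the system solution, the network is 4-bounded, and $C^*=24W+48\le34W$. If $f_k$ is the flow on detour $k$, convexity gives
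$$C(v)-C^*\ge6\sum_kf_k.\tag{6}$$
Because the three marginals agree, every $v\in V$ satisfies $v\le2\bar v$. Travel costs and marginal costs are therefore bounded on $V$ by an absolute constant.

*Case (i) implies (a).* Charge $3F(x)$ on each of the four hub arcs of $x$, and let $v$ be the equilibrium under this toll vector $\beta$. The revenue is at most $48\sum_x\nu(x)F(x)=24L\le rC^*$.

Call pair $k$ good if its triple satisfies the equation in (i). Under $s(\bar v)+\beta$, the detour of a good pair costs exactly one unit more than its main route. Obtain $\hat v$ from $v$ by returning all good pairs to their main routes. The pairs that are not good have total demand $O(2^{-L})$, so $\|\hat v-\bar v\|_1=O(2^{-L})$. The equilibrium condition, followed by the monotonicity of $s$, gives
$$\begin{aligned}\sum_{k\text{ good}}f_k=(s(\bar v)+\beta)^T(v-\hat v)&\le(s(\bar v)-s(v))^T(v-\hat v)\\&\le(s(\bar v)-s(v))^T(\bar v-\hat v)=O(2^{-L}).\end{aligned}$$
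Thus $\|v-\bar v\|_1$ and $C(v)-C^*$ are $O(2^{-L})$, with absolute constants. A large enough $L_0$ makes $C(v)\le(1+\delta)C^*$.

*Case (ii) implies (b).* Let $(v,\beta)$ be $\eta$-accurate and put $c=s(v)+\beta$. Let $F(x)$ be the sum of $c$ over the four hub arcs of $x$. Summed over the four pairs of a triple, the hub arcs cost $2F(x)$ on the main routes and $F(y)+F(z)$ on the detours. By (ii), there is a set of pairs, of total demand at least $2^{-20}$, whose hub arcs cost at least as much on the main route as on the detour.

For each pair $k$ in this set, one of the following holds.

1. The detour carries $f_k\ge\omega_k/20$. Then pair $k$ contributes at least $\omega_k/4$ to the right side of (6).
2. The tolls on its two ramps sum to at least $1/2$. Then these ramps raise at least $W\omega_k/2$.
3. Neither of these holds. Then the main route costs more than the detour by at least
$$2(3+0.95^4)-2(1+2\cdot1.01^4)-\tfrac12>0.9,$$
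and pair $k$ contributes at least $\omega_k/2$ to $\Gamma(v,c)$.

Summing over the set gives
$$2^{-20}\le4\big(C(v)-C^*\big)+\frac{2v^T\beta}W+2\Gamma(v,c)\le204\,\eta W+\frac{2v^T\beta}W .$$
If $\eta\le2^{-21}/(204W)$, it follows that $v^T\beta\ge2^{-22}W\ge2^{-22}C^*/34$. Since $W=O(\ln(1/\delta)/r)$, this proves (b) for a small enough absolute constant $c_0$. ■

Now fix $r<c_0$ and let $\delta\to0$. Suppose that a 4-bounded network satisfies (a), and that a pair with revenue below $c_0C^*$ is sought. Under the Unique Games Conjecture and P $\ne$ NP, the best accuracy that can be guaranteed in polynomial time is $\Theta(r/\ln(1/\delta))$. By Theorem 2, the linear program of [BHL06] attains this order once $\epsilon$ is chosen accordingly.

## 6 Conclusions

The optimality gap is enough relaxation to keep the toll set nonempty, but it can be far too little to retain tolls of low revenue. For tolls with revenue $R$ and at most $h\ge2$ payments per trip, the worst-case requirement is asymptotically $R\ln h/\ln(1/\delta)$, where $\delta$ is the relative error in (1).

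Two limits of these results should be kept in mind. Theorems 1 and 2 guarantee membership in a relaxed toll set, and we claim no bound independent of the network on the delay at the exact equilibrium of the resulting tolls. Theorem 4 is conditional and concerns competition with all nearly optimal tolls, so it does not assert that cheap valid tolls are hard to find. For the task that it does cover, minimizing revenue over a relaxed toll set is optimal among polynomial-time methods, up to a constant factor in accuracy.
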